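# Hyperplane Subsampling: Near-Optimal One-Pass Error Estimation under Uniform Berry–Esseen Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational subsampling, the error estimator of VerdictDB, approximates the distribution of an aggregate from one scan of $n$ i.i.d. tuples. It is consistent whenever the aggregate has a limit law. However, its error is of order $n^{-1/4}$ even when that limit is approached at the Berry–Esseen rate $n^{-1/2}$.

We present *hyperplane subsampling*, which is consistent under the same hypothesis and uses one scan and $O(n)$ operations on the aggregate's mergeable state. Suppose that the Berry–Esseen bound holds uniformly over small contaminations of the data distribution, and that the limit law is analytic with exponential tails (e.g., normal). Then, up to logarithmic factors, the error is at most $\sqrt{s/n}$ for every aggregate with an $s$-bit state, and at most $n^{-3/8}$ with no restriction on the state. No Edgeworth expansion or differentiability of the aggregate is assumed. Lower bounds, which use aggregates with randomized output, show that the exponent $1/2$ is optimal for polylogarithmic state and $3/8$ for unrestricted state. Without uniformity, the exponent $1/4$ cannot be improved.

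## 1 Introduction

An approximate query answer is useful only together with a reliable estimate of its error. For a user-defined aggregate, the query engine must produce that estimate without a variance formula. Park, Mozafari, Sorenson and Wang [1] proposed *variational subsampling* for this task: split the sample at random into disjoint subsamples, and aggregate them all in one scan. Their main theorem states that the resulting empirical distribution converges to the true distribution of the estimate. With the best subsample size, their error bound is of order $n^{-1/4}$. This paper determines how far that rate can be improved when the aggregate remains a black box.

**Challenges** — The first challenge is *variance*. Subsamples of size $n_s$ give a bias of order $n_s^{-1/2}$, and the standard bound on the stochastic error is $\sqrt{n_s/n}$, even if all subsamples are used [2, 3]. These two terms balance at $n^{-1/4}$. The faster rates that we know from the literature use the form of the statistic or an Edgeworth expansion. The second challenge is *cost*. An accuracy near $n^{-1/2}$ calls for nearly $n$ subsamples of nearly $n$ tuples each.

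**Our Approach** — We show that a bias bound which holds in a neighborhood of the data distribution forces a small variance. A statistic can fluctuate while its mean stays flat only through interactions among tuples. Contaminating the distribution exposes single-tuple effects and pairwise interactions. If the aggregate keeps little state, it exposes interactions of every order. To control the cost, we place the tuples in a vector space over a finite field and use its hyperplanes as subsamples.

**Contributions** —

1. We give an estimator that retains the consistency theorem of [1] and improves its rate under a uniform Berry–Esseen bound (Theorem 1).
2. We prove the underlying inequalities between bias and variance (Theorem 2).
3. We prove matching lower bounds against all procedures, whatever their cost (Theorem 3).

The table lists the optimal errors up to logarithmic factors, for limit laws that are analytic with exponential tails.

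| Berry–Esseen bound holds | State | Optimal error | Attained by |
|---|---|---|---|
| at the data distribution only | any | $n^{-1/4}$ | variational subsampling [1] |
| uniformly under contamination | unrestricted | $n^{-3/8}$ | Theorem 1(iii) |
| uniformly under contamination | polylog$(n)$ bits | $n^{-1/2}$ | Theorem 1(ii) |

These results concern exponents. The logarithmic factors are large, and we report no experiments.

Section 2 gives the model, Section 3 the estimator and the main theorem, and Section 4 the variance inequalities and lower bounds. Section 5 reviews related work, and Section 6 concludes. All proofs are in Appendix A.

## 2 Problem Overview

### 2.1 Aggregates

The sample $X_1,\dots,X_n$ is i.i.d. from a distribution $P$ on an arbitrary space. We describe aggregates by the merge-and-finalize interface of distributed engines (cf. [14]).

**Definition 1 (Aggregate).** An aggregate assigns to each finite multiset $A$ of tuples a *state* $\sigma(A)$, which records $|A|$. A *merge* computes $\sigma(A\uplus B)$ from $\sigma(A)$ and $\sigma(B)$. A *finalization* computes a real number $\hat g(A)$ from $\sigma(A)$, possibly using fresh randomness. The state has $s$ *bits* if $\sigma$ takes at most $2^s$ values on multisets of at most $n$ tuples.

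Every symmetric statistic is an aggregate, since we may take $\sigma(A)=A$. Operations on such a large state may of course be expensive.

For a distribution $Q$ with target value $g(Q)$, let $J_{m,Q}$ be the distribution function of $\sqrt m\,(\hat g(A)-g(Q))$, where $A$ consists of $m$ independent draws from $Q$. The goal is to estimate $J_n=J_{n,P}$.

### 2.2 Assumptions

Our rates need two assumptions, with constants $\varepsilon\in(0,1]$ and $M\ge1$ that the estimator does not know. Let
$$\mathcal N_\varepsilon(P)=\{(1-\varepsilon)P+\varepsilon P' : P'\text{ any distribution}\}=\{Q: Q\ge(1-\varepsilon)P\}.$$

**(A1) Uniform Berry–Esseen bound.** For each $Q\in\mathcal N_\varepsilon(P)$ there is a distribution function $J_Q$, with density and first absolute moment at most $M$, such that $\|J_{m,Q}-J_Q\|_\infty\le M/\sqrt m$ for $1\le m\le n$.

**(A2) Analytic limit with exponential tails.** The law $J=J_P$ satisfies $\|J^{(i)}\|_\infty\le M^i i!$ and $\int|x|^i\,dJ\le M^i i!$ for all $i\ge1$.

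Nothing is assumed about how $g(Q)$ or $J_Q$ varies with $Q$. Assumption (A2) covers normal laws and their convolutions with laws that have exponential tails.

Both assumptions hold, for small $\varepsilon$, for a $C^2$ function of finitely many averages of bounded columns whose asymptotic variance is positive [15]. For fixed-point columns, its state has $O(\log n)$ bits. Quantiles generally violate (A1), so only our consistency statement applies to them.

The assumptions do not imply that the bootstrap is consistent. For example, let a tuple consist of a fair sign and an independent uniform key in $\{1,\dots,n^3\}$, and let $\kappa=\lceil C\ln n\rceil$ with $C$ large. On $m$ tuples, return the average sign. Add $1$ if $m\ge2\kappa$ and fewer than $\kappa$ distinct keys lie below $1.3\kappa n^3/m$. Storing the $\kappa$ smallest keys takes $O(\log^2n)$ bits. By Chernoff's bound, the extra $1$ has probability $O(1/n)$ throughout $\mathcal N_{0.05}(P)$, so (A1) and (A2) hold. A bootstrap resample has only about $1.3(1-1/e)\kappa<\kappa$ such keys, so it receives the extra $1$ with probability tending to one.

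**Notation** — Put $K=\lceil\log_2n\rceil$. We take $s$ to be an integer, so $s\ge K$ because the state records a count. Throughout, $n$ exceeds an absolute constant, and $C$ denotes constants that depend only on $\varepsilon$ and $M$. We write $a\lesssim b$ for $a\le CK^cb$ with $c$ absolute. The standard normal distribution function is $\Phi$.

## 3 Hyperplane Subsampling: Principle

### 3.1 Variational Subsampling Basics

Variational subsampling gives each tuple one random subsample id. Let $\hat g_0$ be the estimate on the whole sample, and let $\hat g_i$ and $n_{s,i}$ be the estimate and size of subsample $i$. The estimator of [1] is
$$L_n(x)=\frac1b\sum_{i=1}^b\mathbf 1\big(\sqrt{n_{s,i}}\,(\hat g_i-\hat g_0)\le x\big).$$
Its error is given there as $n_s^{-1/2}+n_s/n+b^{-1/2}$. Disjointness forces $bn_s\le n$, so this expression is at best of order $n^{-1/4}$.

### 3.2 Hyperplane Subsampling

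**Core Idea** — Each tuple still receives one id, but the id is a vector. Each of many linear forms in this vector defines a partition of the sample, and any two of these partitions are independent.

The only tuning parameter is an integer $t$ with $K\le t\le n^{2/5}$. Let $k=2K^{12}$, and let $q$ be a prime in $[kt,2kt]$. Let $D$ be the largest number of the form $d_0q^{d-1}$, with integers $1\le d_0<q$ and $d\ge1$, that is at most $n/(Kq^2)$. Then $D\ge n/(2Kq^2)$ and $d\le K$.

**Definition 2 (Hyperplane Table).** Give each tuple an independent uniform id $(\ell_0,\dots,\ell_d)\in\mathbb F_q^{d+1}$. A *direction* is one of the $D$ vectors $a\in\{0,\dots,d_0-1\}\times\mathbb F_q^{d-1}$. It splits the sample into $q$ *subsamples* according to the value of $\ell_0+a_1\ell_1+\dots+a_d\ell_d$.

A single `group by` on the id reads the sample. All later work uses only the resulting states.

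For each direction, arrange the first $kt$ subsamples into $t$ *panels* of $k$. Within a panel, let $A_j$ be the union of the first $j^8$ subsamples, for $1\le j\le K$, and let $B$ be the union of the last $K^{12}$. We record the values $Y(A_j,B)$, where
$$Y(A,B)=\sqrt{|A|}\,\big(\hat g(A)-\hat g(B)\big),$$
and $Y=0$ if either set is empty.

**Error Correction** — Centering at $\hat g(B)$ adds noise of relative size $\rho_j=j^4/K^6$. We smooth at the same scale and extrapolate to $\rho=0$:
$$\tilde L_n(x)=\sum_{j=1}^K\frac{c_j}{Dt}\sum_{\text{panels}}\Phi\!\left(\frac{x-Y(A_j,B)}{\rho_j}\right),\qquad c_j=\prod_{i\le K,\ i\ne j}\frac{i^4}{i^4-j^4}.$$

**Theorem 1.** *Hyperplane subsampling uses one scan and $O(n)$ merges and finalizations. Moreover:*

*(i) Fix an aggregate and $P$. If $J_n$ converges weakly to a law $J$, then $\tilde L_n(x)\to J(x)$ in probability at every continuity point of $J$.*

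*(ii) Assume (A1) and (A2). If the state has $s\le n^{1/4}$ bits and $t=4sK^4$, then*
$$E\|\tilde L_n-J_n\|_\infty\lesssim\sqrt{s/n}.$$

*(iii) Assume (A1) and (A2). For any state, if $t=\lceil n^{1/4}\rceil$, then*
$$E\|\tilde L_n-J_n\|_\infty\lesssim n^{-3/8}.$$

Part (i) is the guarantee of [1]. The bounds in (ii) and (iii) are uniform over aggregates and sample spaces. They also apply to the critical values behind error bars: any solution of $\tilde L_n(\hat x)=\alpha$ satisfies $|J_n(\hat x)-\alpha|\le\|\tilde L_n-J_n\|_\infty$.

If $J$ is known to be centered normal, extrapolation is unnecessary. Take $k=2$, let $A$ and $B$ be single subsamples, and use the empirical distribution function of $Y(A,B)/\sqrt2$. In the setting of (ii), its root mean squared error at each $x$ is at most $C\sqrt{s/n}\,\log^3n$ (Appendix A.4).

## 4 Hyperplane Subsampling: Analysis

### 4.1 Small Bias Forces Small Variance

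Averaging over the random ids produces functions of the following kind.

**Definition 3 (Thin Function).** Give the positions $1,\dots,n$ i.i.d. marks $\tau_i$ from a finite set. Position $i$ is *kept* if $\tau_i\neq0$, which has probability $\lambda$. A function $f$ is *$\lambda$-thin* if
$$f(x_1,\dots,x_n)=E_\tau\,\psi\big(\{(x_i,\tau_i):\tau_i\ne0\}\big)$$
for a function $\psi$ from multisets to $[-1,1]$. It has *width* $S$ if $\psi$ is a function of a mergeable $S$-bit state.

Write $E_Qf$ for the mean of $f$ on $n$ independent draws from $Q$.

**Theorem 2.** *Let $f$ be $\lambda$-thin with $m=\lambda n\ge1$. Suppose that $|E_Qf|\le\delta$ for all $Q\in\mathcal N_\varepsilon(P)$, where $\delta\ge1/n$.*

*(a) If $f$ has width $S\ge K$ and $\lambda SK^4\le1$, then $\operatorname{Var}_Pf\le C\lambda SK^4\delta^2$.*

*(b) If $\delta=m^{-1/2}$ and $\lambda\le n^{-1/4}$, then $\operatorname{Var}_Pf\lesssim n^{-3/4}$.*

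The classical bound is $\operatorname{Var}_Pf\le\lambda$. We apply Theorem 2 to the difference between the estimators at two consecutive dyadic subsample sizes. Under each nearby $Q$ they estimate the same quantity, so (A1) makes the mean of their difference small.

### 4.2 Lower Bounds

The next theorem shows that the exponents in Theorem 1 are optimal. It also shows that neither uniformity nor small state can be dropped from part (ii).

**Theorem 3.** *There are absolute constants $c,M>0$ with the following property. Let a procedure receive the sample and a full description of the aggregate, and output a function $\hat L$. For each case below there are a distribution $P$ and an aggregate with randomized finalization, satisfying (A2), for which the stated conditions hold.*

*(i) The state has $O(\log n)$ bits, the condition in (A1) holds for $Q=P$, and $E\|\hat L-J_n\|_\infty\ge cn^{-1/4}$.*

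*(ii) The state has $O(\log n)$ bits, (A1) holds with $\varepsilon=1$, and $E\|\hat L-J_n\|_\infty\ge cn^{-1/2}$.*

*(iii) (A1) holds with $\varepsilon=1$, and $E\|\hat L-J_n\|_\infty\ge cn^{-3/8}/\sqrt{\ln n}$.*

## 5 Related Work

**Subsampling for General Statistics** — Politis and Romano [2] proved consistency assuming only a limit law. Bickel, Götze and van Zwet [3] and Romano and Shaikh [4] bound the stochastic error at order $\sqrt{n_s/n}$. Politis [5] obtains the same order from $O(n/n_s)$ blocks. Under a Berry–Esseen bound, these estimates lead to $n^{-1/4}$, as in [1]. Paul and Kuchibhotla [6] bound the coverage error for a fixed number of resamples. Beran [13] relates locally uniform convergence to bootstrap consistency in parametric models.

**Higher-Order Methods** — Extrapolating resampling distributions is due to Bickel and Yahav [7], and was developed for subsampling in [3, 8]. That work assumes an Edgeworth expansion, as do the higher-order results for the bag of little bootstraps [9] and for batching [10]. We borrow the extrapolation, but apply it only to noise that our estimator introduces. He and Lam [11] and He, Lam and Yan [12] obtain coverage errors of order $1/n$ or smaller for regular models. Coverage is a different criterion, and we do not improve those results.

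**Techniques** — Selecting subsamples by a balanced design goes back to Blom [16]; see also [17]. Pairwise independence from linear forms is classical [18]. Our proofs borrow the superadditivity of information from streaming lower bounds [19], and Markov's polynomial inequality from the polynomial method [20]. They also use the coupling of sampling with and without replacement [21] and the second-moment method for spiked tensors [22]. The dyadic decomposition follows the pattern of Bernstein's inverse theorems in approximation theory.

## 6 Conclusion

Under a uniform Berry–Esseen bound and an analytic limit law with exponential tails, one scan suffices to estimate the distribution of an aggregate at the optimal rate, up to logarithmic factors. That rate is $n^{-1/2}$ for polylogarithmic state and $n^{-3/8}$ for unrestricted state.

**Future work** — It remains to reduce the logarithmic factors, to find the optimal rate for intermediate state sizes, and to treat joins of samples.

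## A Proofs

### A.1 Preliminaries

Let $f$ be $\lambda$-thin and $m=\lambda n$. Write $\delta_x$ for the point mass at $x$. The Hoeffding kernels of $f$ at $P$, and their weights, are
$$h_r(x_1,\dots,x_r)=\int f\,d\Big[\bigotimes_{i\le r}(\delta_{x_i}-P)\otimes P^{n-r}\Big],\qquad v_r=\binom nr\|h_r\|_{L^2(P^r)}^2 .$$
Each $h_r$ integrates to zero in each argument, for all values of the others, and $\operatorname{Var}_Pf=\sum_{r\ge1}v_r$. For a signed measure $\nu$ of mass zero, expanding the product measure gives
$$E_{P+z\nu}f=\sum_{r=0}^n z^r\binom nr\int h_r\,d\nu^{\otimes r}.\tag{1}$$

**Lemma 1.** *We have $\sum_{r\geq1}\lambda^{-r}v_r\le1$, and hence $\binom nr\|h_r\|_2\le(m^r/r!)^{1/2}$. Also, if $r$ arguments of $f$ are integrated against signed measures $\nu_i$ of mass zero, and the others against distributions, the result is at most $\prod_i\lambda\|\nu_i\|_1$ in absolute value.*

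*Proof.* For fixed marks, let $\psi=\sum_T\psi_T$ be the Hoeffding decomposition in the tuples. The component $\psi_T$ vanishes unless all positions in $T$ are kept. The corresponding component of $f$ is $f_T=E_\tau\psi_T$, so Cauchy–Schwarz gives $Ef_T^2\le\lambda^{|T|}E\psi_T^2$. Sum over $T$ and use $E\psi^2\le1$. Likewise, for fixed marks, the integral in the last claim vanishes unless all $r$ positions are kept. ∎

**Lemma 2.** *Let $F(z)=\sum_rV_rz^r$ be a polynomial with coefficients in a Hilbert space, with $\|V_r\|\le2^{-r}$ for $r>K$. If $\|F\|\le\delta$ on $[0,\varepsilon]$ and $\delta\ge1/n$, then*
$$\|V_r\|\le2\delta\,(2K^2/\varepsilon)^r/r!\qquad(r\le K).$$

*Proof.* The truncation of $F$ to degree $K$ has norm at most $\delta+2^{-K}\le2\delta$ on $[0,\varepsilon]$. Markov's inequality states that a real polynomial $p$ of degree at most $K$ satisfies $\max|p'|\le(2K^2/\varepsilon)\max|p|$ on that interval. Apply it $r$ times to the inner product of the truncation with a unit vector. ∎

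### A.2 Proof of Theorem 2(a)

We must show that $\operatorname{Var}_Pf\le C\lambda SK^4\delta^2$ when $f$ has width $S$.

**Step 1: Small state bounds the kernels pointwise.** We claim that for each $1\le r\le n$ there is a function $\alpha=\alpha_r\geq0$ with
$$|h_r(x_1,\dots,x_r)|\le\prod_i\alpha(x_i),\qquad\alpha\le2\lambda,\qquad\int\alpha^2dP\le\frac{4\lambda Sr}n.\tag{2}$$
The first bound holds at every point, including points with repeated arguments.

Form $r$ disjoint blocks of $l=\lfloor n/r\rfloor\ge n/(2r)$ positions, with position $i$ in block $i$. Let $\Sigma$ be the state of the kept, marked tuples of block 1. Let $\mu$ be its law and $\mu_x$ its law given $X_1=x$, and put $\alpha(x)=\|\mu_x-\mu\|_1$.

After averaging over positions outside the blocks, $\psi$ is a function of the $r$ block states with values in $[-1,1]$. Its integral against $\bigotimes_i(\mu_{x_i}-\mu)$ is $h_r(x_1,\dots,x_r)$. This proves the first bound.

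Let $\mu'_x$ and $\mu'$ be the same laws conditioned on position 1 being kept. Then $\mu_x-\mu=\lambda(\mu'_x-\mu')$, so $\alpha\le2\lambda$. Let $\kappa_i$ indicate that position $i$ is kept. Pinsker's inequality gives
$$\int\alpha^2dP\le2\lambda^2I(X_1;\Sigma\mid\kappa_1=1)\le2\lambda\, I(X_1,\kappa_1;\Sigma).$$
The $l$ pairs $(X_i,\kappa_i)$ in the block are independent. Their mutual informations with $\Sigma$ therefore sum to at most $H(\Sigma)\le S$, and they are equal by symmetry. This proves (2).

**Step 2: Contaminate by an empirical distribution.** Let $N=\lceil256Sm\rceil$, and let $P_N$ be the empirical distribution of independent draws $W_1,\dots,W_N$ from $P$. By (1),
$$F(z):=E_{P+z(P_N-P)}f=\sum_rV_rz^r,\qquad V_r=\binom nrN^{-r}\sum_{i_1,\dots,i_r\le N}h_r(W_{i_1},\dots,W_{i_r}).$$
By hypothesis, $|F|\le\delta$ on $[0,\varepsilon]$ for every value of $W$.

Expand $EV_r^2$ as a sum over $2r$ indices. A term vanishes if some index occurs exactly once. Put $\tilde\alpha=n\alpha(W_1)/N$, and group the other terms by their pattern of equal indices. By (2),
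$$EV_r^2\le\frac1{r!^2}\sum_\pi\prod_{G\in\pi}N\,E\tilde\alpha^{|G|},$$
where $\pi$ ranges over partitions of $\{1,\dots,2r\}$ without singletons. By the exponential formula, the sum over $\pi$ is $(2r)!$ times the coefficient of $y^{2r}$ in
$$\exp\big(N\,E(e^{y\tilde\alpha}-1-y\tilde\alpha)\big).$$
This series has nonnegative coefficients. Since $\tilde\alpha\le1/128$ and $NE\tilde\alpha^2\le r/64$, its value at $y=8$ is at most $e^r$. Hence
$$EV_r^2\le\binom{2r}r64^{-r}e^r\le4^{-r},$$
and Lemma 2 applies in the Hilbert space $L^2(P^N)$.

**Step 3: Recover the weights.** A term of $V_r$ with a repeated index depends on fewer than $r$ of the $W_i$. It is therefore orthogonal to every term with distinct indices. Keeping only the latter, and writing $(n)_r$ for the falling factorial, we get
$$EV_r^2\ge\frac{(n)_r(N)_r}{N^{2r}}\,v_r\ge\Big(\frac n{4N}\Big)^rv_r\qquad(1\le r\le K),$$
because $n,N\ge2K$. Lemma 2 now gives
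$$v_r\le\frac{4\delta^2}{r!^2}\Big(\frac{16NK^4}{\varepsilon^2n}\Big)^r\le\frac{4\delta^2}{r!^2}\,(C\lambda SK^4)^r .$$
Since $\lambda SK^4\le1$, these bounds sum to at most $C\lambda SK^4\delta^2$. Finally, Lemma 1 and $\lambda\le1/4$ give $\sum_{r>K}v_r\le\lambda^{K+1}\le\lambda n^{-2}\le\lambda\delta^2$. ∎

### A.3 Proof of Theorem 2(b)

We must show that $\operatorname{Var}_Pf\lesssim n^{-3/4}$ with no bound on the width. It suffices to control $v_1$ and $v_2$. Both lemmas below assume the common hypotheses of Theorem 2.

**Lemma 3.** *We have $v_1\lesssim\lambda\delta^2$ and $\sup_x\int h_2(x,y)^2dP(y)\lesssim\lambda^3\delta^2/n$.*

*Proof.* Let $f_x$ be the function of $n-1$ tuples obtained by integrating the first argument of $f$ against $\delta_x-P$. For $Q\in\mathcal N_{\varepsilon/2}(P)$ and $0\le z\le\varepsilon$, the distribution $Q+z(\delta_x-P)/(4m)$ lies in $\mathcal N_\varepsilon(P)$. The mean of $f$ under it is a polynomial in $z$. By Lemma 1, its $r$-th coefficient is at most $\binom nr(2\lambda/4m)^r\le2^{-r}$ in absolute value. Its linear coefficient is $nE_Qf_x/(4m)$. Lemma 2 gives
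$$|E_Qf_x|\lesssim\lambda\delta\qquad\text{for all }Q\in\mathcal N_{\varepsilon/2}(P).\tag{3}$$
In particular, $\|h_1\|_\infty\lesssim\lambda\delta$.

We may assume $v_1>0$. Put $\gamma=\max(\|h_1\|_\infty,2\sqrt{\lambda v_1})$ and $u=h_1/\gamma$. Then $|u|\le1$ and $m\|u\|_2^2\le1/4$. Apply (1) with $\nu=uP$, noting that $P+z\nu\in\mathcal N_\varepsilon(P)$ for $0\le z\le\varepsilon$. By Lemma 1, the $r$-th coefficient is at most $2^{-r}$ in absolute value. The linear coefficient is $v_1/\gamma$, so $v_1\lesssim\gamma\delta$ by Lemma 2. Either value of $\gamma$ gives $v_1\lesssim\lambda\delta^2$.

The same argument applies to functions of $n-1$ tuples. The function $f_x/(2\lambda)$ is $\lambda$-thin, its mean is controlled by (3), and its first kernel is $h_2(x,\cdot)/(2\lambda)$. Applying the first claim to it, with radius $\varepsilon/2$, proves the second claim. ∎

**Lemma 4.** *If $\delta=m^{-1/2}$, then $v_2\lesssim\lambda^2m^{-1/3}$.*

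*Proof.* We add atoms to $P$, bound the second kernel on those atoms, and transfer the bound back to $P$.

**Step 1: Add atoms.** Let $N=\lceil m^{7/3}\rceil+1$ and $w=\varepsilon/(2N)$. Draw $W_1,\dots,W_N$ independently from $P$, and hold them fixed for now. Put
$$Q=(1-\varepsilon/2)P+w\sum_i\delta_{W_i},\qquad\Gamma_{ij}=h_2^Q(W_i,W_j),$$
where $h_r^Q$ denotes the kernel at $Q$. Since $\mathcal N_{\varepsilon/2}(Q)\subset\mathcal N_\varepsilon(P)$, Lemma 3 applies at $Q$ and gives $w\sum_j\Gamma_{ij}^2\lesssim\lambda^2/n^2$. Thus every row of $\Gamma$ has Euclidean norm at most $R$, for a deterministic $R$ with $0<R\lesssim\sqrt N\lambda/n$.

Split $\Gamma=\Gamma_+-\Gamma_-$ into its positive and negative spectral parts. Then $(\Gamma_\pm)_{ii}^2\le(\Gamma^2)_{ii}\le R^2$ and $\|\Gamma_\pm\|_F\le\sqrt NR$.

**Step 2: Perturb their masses.** Fix one of the two signs. Let $\zeta\in\mathbb R^N$ be centered Gaussian with covariance $\Gamma_\pm/(K^2R)$, and define
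$$\nu=w\sum_i\zeta_i(\delta_{W_i}-Q)=uQ .$$
The event $\mathcal E=\{\max_i|\zeta_i|\le1/2\}$ fails with probability at most $2Ne^{-K^2/8}\le1/12$. On $\mathcal E$ we have $\nu\ge-Q$. Hence
$$F(z)=E_\zeta\big[\mathbf 1_{\mathcal E}\,E_{Q+z\nu}f\big]=\sum_rV_rz^r$$
is bounded by $\delta$ on $[0,\varepsilon/2]$.

For any $\phi$, Cauchy–Schwarz gives $|\int\phi\,d\nu|\le\sqrt w\,|\zeta|\,\|\phi\|_{L^2(Q)}$. So the linear map $\zeta\mapsto u\in L^2(Q)$ has norm at most $\sqrt w$. For an independent copy $u'$, it follows that
$$E\langle u,u'\rangle^2\le\frac{w^2\|\Gamma_\pm\|_F^2}{K^4R^2}\le\frac1{NK^4}\le\frac1{m^2K^4}.$$
Gaussian hypercontractivity states that a quadratic polynomial $U$ in Gaussian variables satisfies $\|U\|_r\le(r-1)\|U\|_2$ for $r\ge2$. Together with (1) and Lemma 1, this gives
$$V_r^2\le\frac{m^r}{r!}\big\|E[\mathbf 1_{\mathcal E}u^{\otimes r}]\big\|_2^2\le\frac{m^r}{r!}E|\langle u,u'\rangle|^r\le(e/K^2)^r\le4^{-r}\qquad(r\ge2).$$
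Lemma 2 therefore gives $|V_2|\lesssim\delta$.

On the other hand, $\zeta$ lies in the range of $\Gamma_\pm$, so
$$|V_2|=\binom n2w^2\,E[\mathbf 1_{\mathcal E}\,\zeta^\top\Gamma_\pm\zeta].$$
The nonnegative Gaussian form $\zeta^\top\Gamma_\pm\zeta$ has mean $\|\Gamma_\pm\|_F^2/(K^2R)$, and its second moment is at most three times its squared mean. By Cauchy–Schwarz, restricting to $\mathcal E$ loses at most half of the mean. Adding the bounds for the two signs, we obtain
$$n^2N^{-2}\|\Gamma\|_F^2\lesssim R\delta\lesssim\lambda^2m^{-1/3}.$$
Averaging over $W$ gives
$$n^2\,E\,h_2^Q(W_1,W_2)^2\lesssim\lambda^2m^{-1/3}.\tag{4}$$

**Step 3: Return to $P$.** Obtain $Q'$ from $Q$ by replacing $W_1,W_2$ with fresh draws. Then $Q'$ is independent of $(W_1,W_2)$, and $\|Q-Q'\|_1\le2/N$. In the definition of $h_2^Q$, replace $Q$ by $Q'$ one factor at a time. Lemma 1 gives
$$\|h_2^Q-h_2^{Q'}\|_\infty\le\frac{8\lambda^2(1+m)}N\le16\,\frac\lambda n\,\frac{m^2}N.\tag{5}$$
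Define
$$\bar h(x,y)=E\int f\,d\big[(\delta_x-P)\otimes(\delta_y-P)\otimes(Q')^{n-2}\big].$$
This function arises from $h_2^{Q'}$ by centering both arguments under $P$ and averaging over $Q'$. Both operations are $L^2$ contractions, so
$$\|\bar h\|_{L^2(P^2)}^2\le E\,h_2^{Q'}(W_1,W_2)^2.\tag{6}$$

To compare $\bar h$ with $h_2$, put each of the positions $3,\dots,n$ into a set $I$ independently with probability $\varepsilon/2$. The others receive fresh draws from $P$. We obtain $\bar h$ if each position in $I$ selects one of the $N$ added atoms of $Q'$ uniformly. We obtain $h_2$ if these positions also receive fresh draws.

Given $I$, the kept, marked tuples in $I$ can be coupled to agree in the two experiments unless two kept positions select the same atom index. This has probability at most $m^2/N$. Given also those tuples, what remains is a $\lambda$-thin function of $n'=n-|I|\geq2$ arguments. By Lemma 1, its second kernel has norm at most $\lambda\binom{n'}2^{-1/2}\le2\lambda/n'$. Since $n'-2$ is binomial with success probability at least $1/2$, we have $E(1/n')\le C/n$. Hence
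$$\|\bar h-h_2\|_{L^2(P^2)}\le C\,\frac\lambda n\,\frac{m^2}N.\tag{7}$$
As $m^2/N\le m^{-1/3}$, inequalities (4)–(7) give $v_2\le n^2\|h_2\|_2^2\lesssim\lambda^2m^{-1/3}$. ∎

Lemmas 1, 3 and 4 now give
$$\operatorname{Var}_Pf\le v_1+v_2+\lambda^3\lesssim n^{-1}+\lambda^{5/3}n^{-1/3}+\lambda^3 .$$
For $\lambda\le n^{-1/4}$, the right side is at most $3n^{-3/4}$. ∎

### A.4 Proof of Theorem 1

We prove the cost bound, then consistency, and then the two rates.

**Cost.** The scan computes the states of the $q^{d+1}\le q^2D\le n$ ids. For $0\le i\le d$, let $T_i[a_1,\dots,a_i;\,y;\,\ell_{i+1},\dots,\ell_d]$ be the state of the tuples with the indicated last coordinates and with $\ell_0+\sum_{j\le i}a_j\ell_j=y$. The scan produces $T_0$, and $T_d$ lists all subsample states. Writing $\bigoplus$ for merging,
$$T_i[a_1,\dots,a_i;\,y;\,\ell_{i+1},\dots,\ell_d]=\bigoplus_{\ell_i\in\mathbb F_q}T_{i-1}[a_1,\dots,a_{i-1};\,y-a_i\ell_i;\,\ell_i,\dots,\ell_d].$$
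For $i\ge1$, the table $T_i$ has $qD$ entries. All tables therefore cost at most $dq^2D\le n$ merges. Forming and finalizing the nested sets $A_j$ and the sets $B$ takes $O(qD)$ further operations.

**Weights.** The $c_j$ are the Lagrange weights for evaluation at zero from the nodes $\rho_j$. Thus $\sum_jc_j=1$, and $\sum_jc_j\rho_j^i=0$ for $1\le i<K$. Also,
$$|c_j|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le\frac{2\,K!^2}{(K-j)!\,(K+j)!}\;2^{-(j-1)}\le2^{2-j},$$
so $\sum_j|c_j|\le4$.

**Part (i).** Given the ids, if $A_j$ and $B$ are nonempty, then
$$Y(A_j,B)=R_A-\sqrt{|A_j|/|B|}\;R_B,$$
where $R_A$ and $R_B$ are independent with laws $J_{|A_j|,P}$ and $J_{|B|,P}$. Uniformly in $j$, we have $\rho_j\to0$, and $|A_j|\to\infty$ and $|A_j|/|B|\to0$ in probability. By Slutsky's theorem, the conditional mean of $\Phi((x-Y)/\rho_j)$ tends to $J(x)$ in $L^1$, uniformly in $j$.

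The $t$ panels of one direction are conditionally independent, so their average has conditional variance at most $1/t\to0$. Average over directions and use $\sum c_j=1$ and $\sum|c_j|\le4$. This proves (i).

**Bias.** Now assume (A1) and (A2). Let each tuple independently join $A$ with probability $p$, or $B$ with probability $p'\ge p$, or neither. Put $\rho=\sqrt{p/p'}$. Let $H_{Q,\rho}$ be the distribution function of $R-\rho R'$, for independent $R,R'\sim J_Q$. We claim that for $Q\in\mathcal N_\varepsilon(P)$ and all $x$,
$$E\Big(\Pr\nolimits_Q\big(Y(A,B)\le x\ \big|\ |A|,|B|\big)-H_{Q,\rho}(x)\Big)^2\le\frac C{np}.\tag{8}$$
By Chebyshev's inequality, both sizes lie between $1/2$ and $3/2$ times their means except with probability $8/(np)$. On that event, replacing the two finite-sample laws by $J_Q$ costs at most $C/\sqrt{np}$. Replacing $\sqrt{|A|/|B|}$ by $\rho$ then costs at most
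$$M^2\Big|\sqrt{|A|/|B|}-\rho\Big|\le C\Big(\Big|\frac{|A|}{np}-1\Big|+\Big|\frac{|B|}{np'}-1\Big|\Big).$$
The right side has mean square at most $C/(np)$, which proves (8).

**Averaging over directions.** Fix $j$ and $x$, and take $p=j^8/q$ and $p'=K^{12}/q$, so that $\rho=\rho_j$. Let $\hat H_j$ be the empirical distribution function of the $Dt$ values $Y(A_j,B)$, and put $e_j=\hat H_j-H_{P,\rho_j}$. Let $G_a$ be the average of $\mathbf 1(Y\le x)$ over the panels of direction $a$.

For distinct directions, the two linear forms in Definition 2 are linearly independent. Hence, given the sample, the $G_a$ are pairwise independent. They share the conditional mean $f_0=\Pr(Y\le x\mid X_1,\dots,X_n)$. Therefore
$$\operatorname{Var}\hat H_j(x)\le\operatorname{Var}f_0+\operatorname{Var}(G_a)/D.$$
Conditioning on the ids instead, and using (8), gives $\operatorname{Var}G_a\le1/t+Cq/n$. Inequality (8) also bounds the squared bias. Thus
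$$Ee_j(x)^2\le\operatorname{Var}f_0+\frac{Cq}n+\frac{2Kq^2}{nt}.\tag{9}$$
The last two terms are $\lesssim t/n$.

**The variance of $f_0$.** Define $f_i$ in the same way as $f_0$, with probabilities $2^{-i}p$ and $2^{-i}p'$. Put
$$\lambda_i=2^{-i}(p+p')\le2^{-i}k/q\le2^{-i}/t.$$
Mark each kept tuple by its set, $A$ or $B$, and by a fair coin that decides whether it also counts for $f_{i+1}$. This shows that $f_i-f_{i+1}$ is $\lambda_i$-thin. If the aggregate has $s$ bits, storing one state per mark gives width $4s$.

The ratio $\rho$ is the same at every scale. So (8) gives
$$|E_Q(f_i-f_{i+1})|\le C\sqrt{2^iq/n}\le C\sqrt{k/(\lambda_in)}\qquad\text{for all }Q\in\mathcal N_\varepsilon(P).$$
Let $i_*\le K+1$ be the first index with $\lambda_{i_*}n<1$. Then $f_0=f_{i_*}+\sum_{i<i_*}(f_i-f_{i+1})$, and $\operatorname{Var}f_{i_*}\le1/n$ by Lemma 1.

In case (ii), we have $4s\lambda_iK^4\le2^{-i}$. Theorem 2(a) bounds the variance of each difference by $C2^{-i}\cdot2^iq/n$. Adding standard deviations gives
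$$\operatorname{Var}f_0\le CK^2q/n.\tag{10}$$
In case (iii), we have $\lambda_i\le n^{-1/4}$. Theorem 2(b), applied to $(f_i-f_{i+1})/(C\sqrt k)$, gives $\operatorname{Var}f_0\lesssim n^{-3/4}$. In both cases, (9) becomes
$$\sup_{j,x}Ee_j(x)^2\lesssim t/n.\tag{11}$$

**The supremum norm.** Let $\varphi_\rho$ be the $N(0,\rho^2)$ density, so that $\tilde L_n=\sum_jc_j\hat H_j*\varphi_{\rho_j}$. By (A2), there is $T\le CK$ with $\Pr(|R-\rho_jR'|\ge T)\le1/n$. Since $\hat H_j$ and $H_{P,\rho_j}$ are distribution functions,
$$|e_j(x)|\le|e_j(T)|+|e_j(-T)|+1/n\qquad(|x|>T).$$
Consequently,
$$\|e_j*\varphi_{\rho_j}\|_\infty\le\|\varphi_{\rho_j}\|_2\,\|e_j\|_{L^2[-T,T]}+|e_j(T)|+|e_j(-T)|+1/n .$$
As $\|\varphi_{\rho_j}\|_2\le K^3$, inequality (11) gives $E\|e_j*\varphi_{\rho_j}\|_\infty\lesssim\sqrt{t/n}$.

**Extrapolation.** With an independent standard normal $Z$,
$$(H_{P,\rho}*\varphi_\rho)(x)=E\,J\big(x+\rho(R'-Z)\big).$$
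By Taylor's theorem and (A2), this is a polynomial in $\rho$ of degree less than $K$, with constant term $J(x)$, plus a remainder. For $\rho\le K^{-2}$, the remainder is at most
$$(M\rho)^KE|R'-Z|^K\le(CK\rho)^K\le C/n.$$
The weights $c_j$ extract the constant term. Since $\sum|c_j|\le4$ and $\|J-J_n\|_\infty\le M/\sqrt n$, we conclude that $E\|\tilde L_n-J_n\|_\infty\lesssim\sqrt{t/n}$. This proves (ii) and (iii). ∎

For the normal variant of Section 3.2, the derivation of (9) and (10) applies with $k=2$ and $p=p'=1/q$. Here $q\le16sK^4$ and $H_{P,1}(\sqrt2x)=J(x)$, which gives the stated bound $CK^3\sqrt{s/n}$.

### A.5 Proof of Theorem 3

All three hard aggregates have the form
$$\hat g(A)=(Z+\beta)/\sqrt{|A|},\qquad g\equiv0 .$$
The finalization draws a standard normal $Z$ and an independent bit $\beta$ with mean $\pi(A)$. The sampling distribution is then $\Phi_w(x)=(1-w)\Phi(x)+w\Phi(x-1)$, with $w=E\pi(A)$. These laws satisfy (A2), and the density and moment bounds in (A1), with an absolute $M$. Moreover, $\|\Phi_w-\Phi_{w'}\|_\infty$ is a fixed positive multiple of $|w-w'|$.

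**Parts (i) and (ii).** Let tuples be bits. Let $P_\pm$ have mean $1/2\pm\eta$, where $\eta=1/(8\sqrt n)$. By Pinsker's inequality, $P_+^n$ and $P_-^n$ are within total variation distance $1/2$. So under one of them, any procedure has expected error at least a constant times the distance between the two targets $J_n$.

For (ii), let $\pi(A)$ be the fraction of ones. Then $J_{m,Q}$ does not depend on $m$, so (A1) holds. The two values of $w$ differ by $2\eta$.

For (i), choose an odd $m\asymp\sqrt n$. Let $\pi(A)=1/2$ if $|A|<m$. Otherwise, let $\pi(A)$ be the fraction of $m$-subsets of $A$ with a majority of ones. For all sample sizes at least $m$,
$$w_\pm-\frac12=\pm\int_0^\eta m\binom{m-1}{(m-1)/2}\Big(\frac14-y^2\Big)^{(m-1)/2}dy .$$
This has magnitude $\asymp\eta\sqrt m\asymp n^{-1/4}\asymp m^{-1/2}$. The Berry–Esseen bound with limit $\Phi_{w_\pm}$ therefore holds at $P_\pm$ for the smaller sizes too, and the targets differ by order $n^{-1/4}$. In both constructions, the state consists of two counters.

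**Part (iii): construction.** Let $m=\lceil n^{3/4}\rceil$ and $N=m^2$. A tuple consists of a key $u\in\{1,\dots,N\}$ and a sign. Let $T=(T_e)$ be a real array indexed by the three-element sets of keys. For a multiset $A$ of $m$ tuples with distinct keys and signs $y_u$, put
$$\psi_T(A)=\sin\Big(\binom m3^{-1/2}\sum_{e\subset\operatorname{keys}(A)}T_e\prod_{u\in e}y_u\Big).$$
Put $\psi_T(A)=0$ if a key repeats. Let $\Psi_T(Q)$ be the mean of $\psi_T$ on $m$ draws from $Q$.

Let $\pi(A)=1/2$ if $|A|<m$. Otherwise, let $\pi(A)$ be the average of $1/2+\psi_T/(2\sqrt{\ln m})$ over the $m$-subsets of $A$. Assumption (A1) then holds with $\varepsilon=1$, provided that
$$\sup_Q|\Psi_T(Q)|\le C\sqrt{(\ln m)/m}.\tag{12}$$

Draw a standard Gaussian array $G$, a uniform $\xi\in\{\pm1\}^N$ and a fair bit $\omega$, independently. Put
$$T_e=G_e+\frac\omega{10N}\prod_{u\in e}\xi_u ,$$
and let $P$ be uniform on the $N$ tuples $(u,\xi_u)$.

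**Condition (12) holds with probability $1-o(1)$.** For each $Q$,
$$\Big|\frac{\partial\Psi_T(Q)}{\partial T_e}\Big|\le\binom m3^{-1/2}\Pr\nolimits_Q\big(e\subset\operatorname{keys}(A),\ \text{keys distinct}\big).$$
Take independent samples $A,A'$ of size $m$, and let $r$ be the number of keys that occur exactly twice in their union. Then
$$|\nabla_T\Psi_T(Q)|^2\le\binom m3^{-1}E\Big[\binom r3\mathbf 1(\text{neither sample repeats a key})\Big].$$
Given the pooled keys, the split into $A$ and $A'$ is uniform. The indicator requires each of the $r$ pairs to be separated, which has probability
$$\prod_{i=0}^{r-1}\frac{m-i}{2(m-i)-1}\le(2/3)^{r-1}.$$
Since $\binom r3(2/3)^{r-1}$ is bounded, $T\mapsto\Psi_T(Q)$ is $Cm^{-3/2}$-Lipschitz for every $Q$.

By symmetry, $E\Psi_G(Q)=0$. Gaussian concentration gives $\Pr(|\Psi_G(Q)|>y)\le2e^{-cm^3y^2}$. The distributions on $2N$ points have an $\ell_1$-net of mesh $m^{-2}$ and size $e^{CN\ln m}$, and $|\Psi_G(Q)-\Psi_G(Q')|\le m\|Q-Q'\|_1$. A union bound proves (12) for $G$ with probability $1-o(1)$. It follows for $T$, because $|\psi_T-\psi_G|\le\binom m3^{1/2}/(10N)\le m^{-1/2}$.

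**The target determines $\omega$.** Under $P$, the keys of $m$ tuples are distinct with probability $p_0\ge1/2$. Averaging over $G$ gives
$$E[\Psi_T(P)\mid\xi,\omega]=p_0\,e^{-1/2}\sin\Big(\frac\omega{10N}\binom m3^{1/2}\Big)=\omega\Delta,$$
where $\Delta\asymp m^{-1/2}$. By the Lipschitz bound, the standard deviation is $O(m^{-3/2})$. So there are two fixed laws at distance $\Delta'\asymp(m\ln m)^{-1/2}$ such that, with probability $1-o(1)$, $J_n$ is within $o(\Delta')$ of the one indexed by $\omega$.

**The procedure cannot determine $\omega$.** It observes the sample and $T$. The sample is independent of $\omega$. It reveals at most $n$ coordinates of $\xi$ and leaves the others uniform. Condition on it, and let $\xi,\xi'$ be independent draws from this conditional law. The $\chi^2$-divergence of the law of $T$ under $\omega=1$ from its law under $\omega=0$ satisfies
$$1+\chi^2=E\exp\Big(\frac1{100N^2}\sum_e\prod_{u\in e}\xi_u\xi'_u\Big).$$
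Put $U=\sum_u\xi_u\xi'_u$. Then $U=n'+U'$, where $0\le n'\le n$ and $U'$ is a sum of at most $N$ independent fair signs. Since $n^3\le N^2$,
$$\sum_e\prod_{u\in e}\xi_u\xi'_u=\frac{U^3-(3N-2)U}6\le\frac23\big(n^3+NU'^2\big)+\frac{N^2}2\le2N^2+NU'^2.$$
The even moments of $U'/\sqrt N$ are at most those of a standard normal variable. Hence $1+\chi^2\le e^{0.02}(0.98)^{-1/2}<1.04$. The total variation distance is at most $0.1$, so every guess of $\omega$ is wrong with probability at least $0.45$.

Now guess $\omega$ by choosing whichever of the two fixed laws is closer to $\hat L$. It follows that, with probability at least $0.4$, condition (12) holds and $\|\hat L-J_n\|_\infty\ge\Delta'/3$. Some fixed pair $(T,P)$ satisfying (12) therefore has expected error at least $0.4\,\Delta'/3\ge cn^{-3/8}/\sqrt{\ln n}$. ∎
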